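# Balancing All Inputs at Once: Tight Bounds for Discrete Iterative Load Balancing on Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrete load balancing via matchings on $n$ nodes. Two matched nodes split their tokens evenly, and a fair coin directs the excess token. Known constant-discrepancy bounds for this process fix the initial load vector before the coins are tossed. We ask when a single outcome of the coins balances *every* initial vector, including vectors chosen with knowledge of the coins. Throughout, the matchings are independent of the coins.

For every sequence of matchings we show that, with high probability, some input of discrepancy $k$ keeps that discrepancy for $\lfloor\log^2(n)/(16k)\rfloor$ rounds. Our main result is a matching upper bound whenever continuous balancing mixes in $O(\log n)$ rounds. In that case, with high probability, $O(\log K+\log^2 n)$ rounds bring all inputs of discrepancy at most $K$ to discrepancy at most $2$. On expanders, and for polynomial $K\ge3$, revealing the coins therefore costs a factor of exactly $\Theta(\log n)$. For a general mixing time $\tau$ we prove the upper bound $O(\tau\log K/\log n+\tau\log n\cdot\log(2+\tau/\log n))$.

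## 1 Introduction

In iterative load balancing, the nodes of a graph hold indivisible tokens. In each round a matching is selected, and matched nodes average their loads as far as possible. The aim is a small *discrepancy*, the gap between the largest and the smallest load.

The outcome depends on who receives the excess token when a sum is odd. With arbitrary rounding, Rabani, Sinclair and Wanka [11] obtain discrepancy $O(\log n)$ on bounded-degree expanders. With randomized rounding, Berenbrink et al. [1] obtain discrepancy $3$ on every connected graph, within the spectral bound for divisible load.

These two guarantees have different quantifiers. The first holds for all inputs together, and the second for one input chosen in advance. Yet the analysis in [1] already runs several inputs on the same coins. For example, its last step compares the process with a copy from which some tokens were removed [1, Section 7.3]. This suggests running all inputs on the same coins.

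**Question.** Fix all coins, and let an adversary who sees them choose the initial load vector. How many rounds are needed to reach constant discrepancy?

The question matters whenever the coins are public, hard-wired or reused. Equivalently, it asks for the depth at which a randomly oriented balancing network becomes a smoothing network in the deterministic sense.

**Our Results.** We answer the question up to constant factors for all rapidly mixing sequences of matchings.

**Theorem** (simplified version of Theorems 2.4 and 2.5). *Suppose the matchings are independent of the coins and mix in $O(\log n)$ rounds. Let $3\le K\le n^{O(1)}$. With high probability, the first time at which all inputs of discrepancy at most $K$ have discrepancy at most $2$ is $\Theta(\log^2n)$.*

This covers random matchings and constant-period balancing circuits with constant spectral gap, and dimension exchange on the hypercube. For the asynchronous model on regular expanders the answer is $\Theta(n\log^2n)$.

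The lower bound also describes the situation after $O(\log n)$ rounds. By then any fixed input has discrepancy at most $3$ with high probability. If $K\ge\log n$, the worst input still has discrepancy $\Theta(\log n)$, the same order as the bound for arbitrary rounding.

| Reference | Rounds | Discrepancy | Rounding | Inputs |
|---|---|---|---|---|
| [11] | $O(\log n)$ | $O(\log n)$ | arbitrary | all |
| [12] | $O(\log n)$ | $O(1)$ | random | one, fixed in advance |
| [1] | $O(\log n)$ | $\le3$ | random | one, fixed in advance |
| Thm. 2.5 | $T\ge\log n$ | $\ge\lfloor\log^2(n)/(16T)\rfloor$ | random | the worst one |
| Thm. 2.4 | $O(\log^2n)$ | $\le2$ | random | all |

*Table 1. Balancing circuits with constant period and constant spectral gap, for $\log n\le K\le n^{O(1)}$. The bounds for random rounding hold with probability $1-o(1)$.*

### 1.1 Related Work

Friedrich and Sauerwald [5] analyzed randomized rounding on general graphs. Sauerwald and Sun [12] reached a large constant discrepancy on regular graphs, and [1] reached $3$ on all graphs. Biased coins are studied in [6]. In all these works the input is independent of the coins.

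Herlihy and Tirthapura [7] studied the randomly oriented block network, which corresponds to one pass of dimension exchange. Mavronicolas and Sauerwald [10] showed that its discrepancy for a fixed input is $\log_2\log_2n+\Theta(1)$ in the worst case. They also considered the all-inputs guarantee, called *universal smoothing*, and showed that their bound for one block network does not extend to it. This is the closest earlier result that we know of. They further proved that discrepancy $1$ needs $\Omega(n)$ rounds, so our constant $2$ is best possible.

Carefully designed networks can be shallower. The bitonic and periodic counting networks [2] have depth $\Theta(\log^2n)$, and counting networks of depth $O(\log n)$ exist [8]. Our lower bound shows that no choice of matchings achieves depth $o(\log^2 n)$ with independent fair orientations.

**Road Map.** Section 2 gives the model and the results, Section 3 outlines the analysis, and Section 4 lists open problems. Section 5 develops the probabilistic tools. Section 6 is the core of the proof and treats inputs with few tokens above a given level. Section 7 reduces arbitrary inputs to that case. Section 8 proves the main results.

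## 2 Model and Main Results

Let $V$ be the set of $n$ nodes. We write $L:=\log n$ for the natural logarithm and assume that $n$ is sufficiently large. Load vectors lie in $\mathbb Z^V$. For a vector $x$, let $\bar x$ be its average, $|x|$ its $\ell_1$-norm and $x^+$ its positive part.

### 2.1 Process Definition

In every round, each matched edge receives an independent fair *orientation*. If its endpoints hold $S$ tokens in total, the head gets $\lceil S/2\rceil$ and the tail gets $\lfloor S/2\rfloor$. The matchings are independent of all orientations. A *run* is a sequence of load vectors $X^{(t)}$ that follows this rule. All runs use the same matchings and orientations unless stated otherwise.

**Observation 2.1.** *Let $X$ and $R$ be runs.*

1. *An inequality $X\le R$ persists over time. Adding an integer constant to $X$ gives a run, and $-X$ is a run under the reversed orientations.*
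2. *$X-R$ is a run under the orientations obtained by reversing each edge on which $R$ has an odd sum. If $R^{(0)}$ is independent of the orientations, the modified orientations are again fair and independent given the past.*
3. *$|X^+|$ is non-increasing. It drops whenever loads of opposite signs are matched.*

*Proof.* For the second statement, let the sums of $R$ and $X$ on an edge be $S$ and $S+k$. The difference at the head becomes $\lceil k/2\rceil$ if $S$ is even and $\lfloor k/2\rfloor$ if $S$ is odd. The other statements are immediate. ∎

We now refine the token heights of [1] to real numbers. Give each node an independent uniform *priority* $\theta_v\in[0,1)$. On each matched edge, the larger priority moves to the head and the smaller one to the tail. For every real $\mu$,
$$R^\mu_v:=\lfloor\mu+\theta_v\rfloor$$
is then a run of discrepancy at most $1$. The $h$-th token on node $v$ has *fractional height* $h-\theta_v$. The number of tokens of fractional height above $\mu$ is
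$$N_\mu(X):=|(X-R^\mu)^+|.$$
This number is non-increasing in $\mu$, and non-increasing in time by Observation 2.1.

In the *interchange process*, each node holds a labelled particle. Two matched particles are said to *meet*, and they swap places with probability $1/2$.

**Observation 2.2.** *The priorities move by an interchange process that is independent of their values. In particular, they are independent and uniform at every fixed time.*

Indeed, given the matchings and the initial priorities, the map from orientations to swap decisions is a bijection.

### 2.2 Properties of Matchings

Let $\mathbf M^{(t)}$ be the averaging matrix of round $t$, and let $\mathbf M^{[s,t]}:=\mathbf M^{(s)}\cdots\mathbf M^{(t)}$. A *walker* is a Markov chain with these transition matrices. A *block* is an interval of $\tau$ rounds. It is *mixing* if all entries of its matrix product are within $n^{-2}$ of $1/n$. Its *depth* is the largest number of matched edges that a walker can visit in it.

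**Definition 2.3.** A sequence of matchings is *$(\tau,d)$-good* if each block, with probability at least $1-2n^{-3}$, is mixing and has depth at most $d$.

The depth never exceeds $\tau$. Hence every good sequence in the sense of [1] is $(\tau_{\rm global},\tau_{\rm global})$-good. We need no condition on $\tau_{\rm local}$.

### 2.3 Main Results

**Theorem 2.4.** *Fix a constant $\delta\in(0,1/2]$. Consider a $(\tau,d)$-good sequence of matchings, and let $K\ge1$ and $\Lambda:=2+\min\{d,n\}/\log n$. There is a time*
$$T=O\Big(\tau\cdot\Big(\frac{\log K}{\log n}+\log n\cdot\log\Lambda\Big)\Big)$$
*such that, with probability at least $1-n^{-2}$, the run from every $x\in\mathbb Z^V$ with $\operatorname{disc}(x)\le K$ satisfies*
$$\lfloor\bar x-\delta\rfloor\le X^{(T)}_v\le\lceil\bar x+\delta\rceil\qquad\text{for all }v\in V.$$
*In particular, all these runs have discrepancy at most $2$ at time $T$.*

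**Theorem 2.5.** *Suppose the matchings of different rounds are independent, and each node is matched with probability at most $q$ per round. Let $k,T\ge1$ be integers. With probability at least*
$$1-k^2e^{2\sqrt{kqT}}/n$$
*there is an $x\in\{0,k\}^V$ whose run has discrepancy $k$ at time $T$.*

With $q=1$, Theorem 2.5 applies to every fixed sequence of matchings. By conditioning, it then applies to every sequence that is independent of the orientations.

**Application to the Standard Models.** We use the three models as defined in [1]. A *balancing circuit* repeats a fixed list of matchings. In the *random matching model*, rounds are independent and each edge is used with probability at least $p_{\min}$. In the *asynchronous model*, each round consists of one uniformly random edge. An *expander* is a graph whose diffusion matrix has constant spectral gap, and $\Delta$ denotes its maximum degree.

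**Corollary 2.6.** *Let $3\le K\le n^{O(1)}$. With probability $1-o(1)$, the first time at which all inputs of discrepancy at most $K$ have discrepancy at most $2$ is*

1. *$\Theta(\log^2n)$ for balancing circuits with constant period and constant spectral gap, for random matchings with $p_{\min}=\Omega(1/\Delta)$ on expanders, and for dimension exchange on the hypercube;*
2. *$\Theta(n\log^2n)$ for the asynchronous model on regular expanders.*

### 2.4 Comparison of our Techniques with Previous Work

From [1] we take the plan of first thinning out the high tokens and then eliminating them. Our Lemma 5.1 extends the supermartingale proof of [1, Lemma 5.1] to tokens of two signs. Comparisons with independent walkers and couplings of ordered configurations are classical for exclusion processes [9]. Counting connected witnesses is a standard method in randomized allocation [4].

The quantity $e^{\Theta(\sqrt T)}$ in Theorem 2.5 also appears in Pemantle's min-plus tree, analyzed by Auffinger and Cable [3]. That model describes the smallest $0/1$ input that sends a token to the root of a randomly oriented tree.

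Our main new step is to count the witnesses under a different coupling of the inputs. In that coupling, the fractional heights cancel almost all of the entropy of a witness.

## 3 An Outline of the Analysis

**The lower bound.** Suppose the adversary wants load $k$ next to a given priority, and works backwards in time. A partner of higher priority must be supplied with load $k$, while a partner of lower priority needs only $k-1$. Thus tokens are needed only along chains of meetings whose priorities descend fewer than $k$ times. The expected number of such chains is at most $ke^{2\sqrt{kT}}$.

**The upper bound.** Suppose that $s$ tokens lie above level $\mu$, and let $\varepsilon=\Theta(1/\log n)$. In one mixing block a token meets $\Omega(\log n)$ different partners. It therefore has a constant chance of finding a free place below $\mu+\varepsilon$. For a fixed input, halving $s$ within $m$ blocks fails with probability $e^{-\Omega(ms)}$. However, there are about $(n/s)^s$ inputs. A direct union bound thus loses a factor of $\log n$ in each halving.

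To avoid this loss, we start from one surviving token and go backwards through epochs of $t$ rounds. We keep only the tokens connected to it, and we lower the level by $\varepsilon$ in each epoch. We show that a weighted size of this cluster doubles in every epoch. Three facts bound the expected number of clusters that fail to double.

1. The expectation is a sum over inputs, so it does not depend on how different inputs are coupled. We choose a coupling in which the tokens ride on one common interchange process. There are then about $t^s$ clusters of size $s$.
2. Tokens far above the level have large weight. In a light cluster, most tokens therefore start within $O(\varepsilon)$ of the level. This has probability about $\varepsilon^s$.
3. The surviving tokens must avoid almost all free places just above the level. This has probability $e^{-\Omega(ms)}$.

The product is $(\varepsilon t)^{O(s)}e^{-\Omega(ms)}$. If $\tau=O(\log n)$, then $\varepsilon t=O(m)$, and a constant number of blocks per epoch suffices.

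## 4 Summary and Open Problems

On rapidly mixing sequences, one outcome of the coins balances all polynomially bounded inputs after $\Theta(\log^2n)$ rounds. Two questions remain.

First, for $\log n\le T\le\log^2n$ our lower bound on the discrepancy is $\Omega(\log^2(n)/T)$. On expanders it is tight at both ends of this range, and we expect it to be tight throughout.

Second, we have not shown that Theorem 2.4 is tight when $d\gg\log n$. The factor $\log\Lambda$ may be unnecessary. On slowly mixing graphs, revealing the coins may cost only a constant factor.

## 5 Comparison and Contact Results

In Sections 5 to 7 the matchings are fixed. Except in Lemma 7.1, all blocks are assumed to be mixing and of depth at most $d$.

### 5.1 Tokens of Two Signs

We label the tokens of a run $D$ as follows. Node $v$ holds $D_v$ positive tokens or $-D_v$ negative tokens. On a matched edge, opposite tokens cancel in pairs as far as possible, by any fixed rule. The remaining tokens are grouped into pairs, with at most one left over. Each pair is split between the endpoints by a fresh fair coin. A leftover token goes to the head if it is positive, and to the tail if it is negative. This reproduces the run.

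Two walkers *meet* if they lie on the same matched edge in some round.

**Lemma 5.1.** *Let $A$ be a set of positive tokens and $B$ a set of negative tokens. Start independent walkers at their locations. The probability that all tokens of $A\cup B$ survive until time $T$ is at most the probability that no $A$-walker meets a $B$-walker by time $T$.*

*Proof.* Split the rounds so that each has one edge. Let $\Phi_t$ be the probability of no such meeting in rounds $t+1,\dots,T$, as a function of the locations at time $t$. Evaluate $\Phi_t$ at the actual token locations, and replace it by $0$ once a token of $A\cup B$ is cancelled. It suffices to show that this sequence is a supermartingale.

Let $\{u,v\}$ be the edge of round $t$. If it carries tokens of both $A$ and $B$, one of them is cancelled and the new value is $0$.

Otherwise, by symmetry, assume that it carries no token of $B$. We may also assume that no token of $A$ is cancelled. Conditioning on the future paths of the $B$-walkers writes $\Phi_t$ as an average of products $\prod_{i\in A}f(\text{location of }i)$ with $f\ge0$. The tokens of $A$ move independently, except that two of them may form a pair. Such a pair contributes
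$$f(u)f(v)\le\Big(\frac{f(u)+f(v)}2\Big)^2.$$
The expectation is therefore at most its value under independent moves, which is $\Phi_{t-1}$. ∎

### 5.2 Contacts within a Block

For integers $a,b\ge1$ let
$$F(a,b):=\min\Big\{a\log\Big(2+\frac n{aL}\Big),\ b,\ \frac{abL}n\Big\}.$$

**Lemma 5.2.** *There is an absolute constant $c_0>0$ with the following property. In a run from any fixed vector, $a$ given positive tokens and $b$ given negative tokens all survive $2m$ blocks with probability at most $e^{-c_0mF(a,b)}$.*

*Proof.* By Lemma 5.1 and the Markov property, it suffices to treat independent walkers and $m=1$. Number the rounds of the second block $1,\dots,\tau$. Let $\nu$ be the law of a path in this block with a uniform starting node. Because the first block is mixing, each walker's path in the second block has density between $1/2$ and $2$ with respect to $\nu$.

Call a pair (round, matched edge) a *gate*. A $\nu$-path visits each gate with probability $2/n$. It leaves through a uniform endpoint, independently of its past. If $z=z'$ or $z$ is in an earlier round than $z'$, let $\Gamma(z,z')$ be the probability of visiting $z'$ given a visit to $z$. Otherwise put $\Gamma(z,z'):=0$.

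*Marks.* For a path $\gamma$ let $\pi_t:=\mathbf M^{[1,t]}_{\gamma_0,\gamma_t}$. Then $\pi_0=1$, $\pi_\tau\le2/n$ and $\pi_t\ge\pi_{t-1}/2$. Moreover, $\pi_t$ changes only at gates.

Put $\ell:=\lfloor\log_8(n/2)\rfloor$. For $1\le j\le\ell$, let $t_j$ be the first time with $\pi_{t_j}\le8^{-j}$, so that $\pi_{t_j}>8^{-j}/2$. Call the gate $z_j$ visited in round $t_j$ a *mark* of $\gamma$. The row $\mathbf M^{[1,t_j]}_{\gamma_0,\cdot}$ has the same value at both endpoints of $z_j$. Hence whether a gate is a mark is decided before the path leaves it.

For $j<k$ and each endpoint $v$ of $z_k$ we have $\pi_{t_k}\ge\pi_{t_j}\sum_{u\in z_j}\mathbf M^{[t_j+1,t_k]}_{u,v}$. Therefore
$$\Gamma(z_j,z_k)\le\pi_{t_k}/\pi_{t_j}\le2\cdot8^{j-k}.$$
Let $\mathcal H(\gamma)$ be the set of paths that visit a mark of $\gamma$. Decomposing by the last mark visited gives, for every $\gamma$,
$$\nu(\mathcal H(\gamma))\ge\ell\cdot\frac2n\cdot\Big(1-\frac27\Big)\ge\frac\ell n.\tag{5.1}$$

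*Overlaps.* Let $\rho(z)$ be the probability that $z$ is a mark of a $\nu$-path, so that $\sum_z\rho(z)=\ell$. The sum $\sum_z\rho(z)\Gamma(z,z')$ is the expected number of marks up to $z'$, counted on the event that the path visits $z'$. It is thus at most $2\ell/n$.

For a path $\gamma'$, let $I(\gamma')$ be the sum of $\rho(z)$ over its gates. Then
$$\int I^2\,d\nu\le2\cdot\frac2n\sum_{z'}\rho(z')\sum_z\rho(z)\Gamma(z,z')\le\frac{8\ell^2}{n^2}.$$
By Cauchy–Schwarz, every set $\mathcal U$ of paths satisfies
$$\mathbf E_{\gamma\sim\nu}\,\nu(\mathcal H(\gamma)\cap\mathcal U)\le\int_{\mathcal U}I\,d\nu\le\sqrt{8\nu(\mathcal U)}\cdot\frac\ell n.\tag{5.2}$$

*Exposure.* Put $\eta:=\min\{a\ell/(2n),\,24^{-2}\}$ and $p:=12\sqrt\eta\le1/2$. Expose the positive walkers one at a time, and let $\mathcal U$ be the union of their sets $\mathcal H(\gamma)$ so far. A walker *fails* if $\nu(\mathcal U)<\eta$ before its exposure and it increases $\nu(\mathcal U)$ by less than $\ell/(2n)$. By (5.1), (5.2) and Markov's inequality, each walker fails with conditional probability at most $p$.

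With $f$ failures, the final set has $\nu(\mathcal U)\ge\eta(a-f)/a$. A negative walker whose path lies in $\mathcal U$ meets a positive walker. So the probability of no meeting is at most
$$\mathbf E\,e^{-b\eta(a-f)/(2a)}\le\big(p+(1-p)e^{-y}\big)^a,\qquad y:=\min\Big\{\frac{b\eta}{2a},\ \log\frac1p\Big\}.$$
The base is at most $\min\{2e^{-y},(1+e^{-y})/2\}\le e^{-y/4}$. Finally, $ay=\Omega(F(a,b))$. ∎

### 5.3 Expansion and Stacks

Put $s_*:=n/L^4$ and $c_1:=c_0/8$. In the next two lemmas, $m$ is at least a sufficiently large absolute constant.

**Lemma 5.3.** *Let $a\le s_*$ and $m\le L^{5/2}$, and run the interchange process for $2m$ blocks. With probability at least $1-(a/n)^{c_1ma}$, every set of $a$ particles meets at least $c_1maL$ other particles.*

*Proof.* Fix a set $A$ of size $a$. Let $B$ be a uniformly random set of $b:=\lceil n\log(n/a)/(2L)\rceil$ other particles. Put a positive token on each particle of $A$ and a negative token on each particle of $B$. Until the first cancellation, these tokens move as in the interchange process. We have $F(a,b)\ge\frac a2\log(n/a)$. By Lemma 5.2, $A$ avoids $B$ with probability at most $(a/n)^{c_0ma/2}$.

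Now suppose that $A$ meets $r\le c_1maL=o(n)$ other particles. Then $B$ misses all of them with probability at least
$$\Big(1-\frac b{0.8n}\Big)^r\ge e^{-2r\log(n/a)/L}\ge(a/n)^{c_0ma/4}.$$
So this case has probability at most $(a/n)^{c_0ma/4}$. Sum over the at most $(n/a)^{2a}$ sets $A$. ∎

**Lemma 5.4.** *Fix a level $\lambda$ and an interval of $2m$ blocks. With probability at least $1-n^{-8}$, every run $Y$ on this interval with $N_\lambda(Y^{\rm start})\le s_*$ satisfies*
$$N_{\lambda+1}(Y^{\rm end})\le N_\lambda(Y^{\rm start})/8.$$

*Proof.* Let $Z:=(Y-R^\lambda)^+$ at the start, and let $s:=|Z|$. The case $s=0$ is trivial. By Observation 2.1, $Y-R^{\lambda+1}$ is dominated by the run from $Z-\mathbf 1$ under modified orientations that do not depend on $Y$.

That run has at most $s$ positive tokens, and it always has between $n-s$ and $n$ negative tokens. If the claim fails, then some $\lceil s/8\rceil$ positive tokens and some $n-s$ negative tokens survive. There are at most $\binom{n+s}s2^s\binom ns\le(n/s)^{5s}$ choices of $Z$ and of these tokens. Also $F(\lceil s/8\rceil,n-s)\ge\frac s{16}\log(n/s)$. By Lemma 5.2, the failure probability for this $s$ is at most $(s/n)^{10s}\le n^{-10}$. Sum over $s$. ∎

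## 6 Eliminating a Sparse Set of Tokens

From now on, constants may depend on $\delta$. Let $J$ be the integer with
$$\varepsilon:=2^{-J}\in\Big(\frac\delta{16L},\frac\delta{8L}\Big].$$
Since $R^{\mu+1}=R^\mu+\mathbf 1$, a union bound over all levels $\mu\in\varepsilon\mathbb Z$ has only $1/\varepsilon$ terms.

**Proposition 6.1.** *For an interval of $O(L\log\Lambda)$ blocks, the following holds with probability at least $1-n^{-5}$. For every $\mu\in\varepsilon\mathbb Z$, every run $X$ with $N_\mu(X)\le s_*$ at the start has $N_{\mu+\delta/4}(X)=0$ at the end.*

Put $g_*:=\lceil\log_2n\rceil$ and $m:=\lceil C\log\Lambda\rceil$ for a large constant $C$. We number the *epochs* backwards, so that epoch $g_*$ comes first and epoch $1$ comes last. Epoch $g$ consists of two halves of $2m_g$ blocks each, where
$$m_g:=m\lceil2^{-g}L\rceil.$$
In total this gives $O(L\log\Lambda)$ blocks, and $m_g=O(L^2)$. The "start of epoch $0$" means the final time.

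The *floor* of epoch $g$ is $\mu_g:=\mu+(g_*-g)\varepsilon$. Note that $\mu_0\le\mu+\delta/4$.

For $Z\in\mathbb N_0^V$, the *$g$-run of $Z$* is the run $Y$ that starts from $R^{\mu_g}+Z$ at the start of epoch $g$. Its *support graph* has a vertex $(v,t)$ for each node $v$ and each time $t$ in the epoch at which $Y_v>R^{\mu_g}_v$. Vertices $(u,t-1)$ and $(v,t)$ are adjacent if $u=v$ or if $u$ and $v$ are matched in round $t$. The run is *anchored at* $S\subseteq V$ if all nodes of $S$ are in the support at the end of the epoch, and every component contains one of these final vertices.

We use two weights:
$$\Psi_g(Z):=|Z|+\sum_{k=0}^JN_{\mu_g+2^k\varepsilon}(R^{\mu_g}+Z),\qquad\omega(Z):=|Z|+J\,(|Z|-|\operatorname{supp}Z|).$$
Here $\Psi_g$ is evaluated at the start of epoch $g$. A token of $Z$ that is not the lowest on its node lies above $\mu_g+1$. Hence
$$\omega(Z)\le\Psi_g(Z)\le(J+2)|Z|.\tag{6.1}$$

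**Definition 6.2.** Let $1\le g\le g_*$, $\psi\ge2^{g-1}$ and $0\le k\le J$ be integers. A *$(g,\psi,k)$-witness* is a sequence $Z_0,\dots,Z_g\in\mathbb N_0^V$, with $Z_0$ a unit vector, that has the following properties.

- **(W1)** $|Z_g|\le s_*$, and $\omega(Z_h)\le w_h:=2^{h+1-g}\psi$ for $1\le h\le g$.
- **(W2)** For $1\le h\le g$, the $h$-run of $Z_h$ is anchored at $\operatorname{supp}Z_{h-1}$.
- **(W3)** $\Psi_g(Z_g)\le2\psi$.
- **(W4)** With $\lambda:=\mu_g+2^k\varepsilon$, the $g$-run $Y$ of $Z_g$ satisfies
$$N_\lambda(Y^{\rm end})-N_{\lambda+1}(Y^{\rm mid})\ge a:=\Big\lceil\frac\psi{12}\Big(2^{-k}+\frac1{J+1}\Big)\Big\rceil.$$
Here "mid" and "end" refer to epoch $g$.

**Lemma 6.3 (Key Lemma).** *For fixed $\mu,g,\psi,k$, a witness exists with probability at most $n^{-8}$.*

We first derive the proposition.

*Proof of Proposition 6.1.* With probability at least $1-n^{-5}$, there is no witness with $\psi\le n$, and Lemma 5.4 holds for the first half of every epoch and every $\lambda\in\varepsilon\mathbb Z$. Assume this. Suppose that a run $X$ starts with $N_\mu(X)\le s_*$ and ends with $X_v>R_v^{\mu_0}$ for some node $v$.

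*The clusters.* Let $Z_0$ be the unit vector at $v$. Given $Z_{g-1}$, take $(X-R^{\mu_g})^+$ at the start of epoch $g$. Its $g$-run dominates $X$, so its final support contains $\operatorname{supp}Z_{g-1}$. Keep the components of the support graph that contain these final vertices. Let $Z_g$ be the restriction of $(X-R^{\mu_g})^+$ to their initial vertices.

All support vertices at one matched edge belong to the same component. By Observation 2.1(2), deleting components therefore does not affect the others. So the $g$-run $Y$ of $Z_g$ is anchored at $\operatorname{supp}Z_{g-1}$, and $|Z_g|\le s_*$.

On $\operatorname{supp}Z_{g-1}$ we have $Y^{\rm end}\ge X\ge R^{\mu_{g-1}}+Z_{g-1}$. Thus
$$N_\lambda(Y^{\rm end})\ge N_\lambda(R^{\mu_{g-1}}+Z_{g-1})\qquad\text{for all }\lambda\ge\mu_{g-1}.$$
Write $\lambda_k:=\mu_g+2^k\varepsilon$, so that $\lambda_0=\mu_{g-1}$. It follows that
$$\Psi_{g-1}(Z_{g-1})\le2\sum_{k=0}^JN_{\lambda_k}(Y^{\rm end}).\tag{6.2}$$

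*An epoch without doubling.* We have $\Psi_0(Z_0)\ge1$, and $\Psi_g(Z_g)\le(J+2)s_*<n$ for all $g$. So there is a least $g\le g_*$ with $\Psi_g(Z_g)<2\psi$, where $\psi:=\Psi_{g-1}(Z_{g-1})$. By minimality and (6.1), we have $\psi\ge2^{g-1}$, and (W1) to (W3) hold.

Lemma 5.4 gives $\sum_kN_{\lambda_k+1}(Y^{\rm mid})\le\Psi_g(Z_g)/8\le\psi/4$. Together with (6.2), this yields
$$\sum_{k=0}^J\big(N_{\lambda_k}(Y^{\rm end})-N_{\lambda_k+1}(Y^{\rm mid})\big)\ge\psi/4.$$
Since $\sum_k(2^{-k}+1/(J+1))<3$, some $k$ satisfies (W4). We have found a witness, which is a contradiction. ∎

*Proof of Lemma 6.3.* We bound the sum, over all deterministic sequences satisfying (W1), of the probability of (W2) to (W4).

**Step 1: Changing the coupling.** Fix a sequence. In epoch $h$, call $Y_v-R_v^{\mu_h}$ the *excess* of node $v$, where $Y$ is the $h$-run of $Z_h$. By Observation 2.1(2), the excesses on a matched edge are averaged, and the ceiling goes to an endpoint that is uniform given the past.

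In epoch $g$ we record more, namely the *state* $y_v:=Y_v-\theta_v$. It determines both $Y_v$ and $\theta_v$, and for every $\lambda$ we have
$$Y_v-R^\lambda_v=\lceil y_v-\lambda\rceil.\tag{6.3}$$
On a matched edge, the unordered pair of new states is a function of the old pair, because the larger priority goes with the rounded-up load. The orientation then assigns the two new states to the endpoints in uniformly random order.

Now consider an auxiliary experiment. Draw independent uniform priorities at the start of epoch $g$, and an independent interchange process for epochs $g,\dots,1$. At the start of epoch $h$, each particle takes the value of $Z_h$ at its node as its excess. In epoch $g$ it also takes the corresponding state.

When two particles meet, compute the new pair of states (in epoch $g$) or excesses (in later epochs). *The particle that had the larger value receives the larger new value.* Then the particles swap places or not, as the interchange process prescribes.

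The new values again reach the endpoints in uniformly random order. By Observation 2.2, the initial priorities have the correct law. So for each fixed sequence, (W2) to (W4) have the same probability in both experiments. We evaluate the sum in the auxiliary experiment, using one interchange process for all sequences.

By (6.3), the particle with the larger excess always receives the ceiling. Hence the excesses, and with them (W2), do not depend on the priorities. In Steps 2 to 4 we condition on the interchange process.

**Step 2: Counting the sequences that satisfy (W1) and (W2).** Let $S_h$ and $U_h$ be the sets of particles with positive excess at the start and at the end of epoch $h$. Let $S_0$ consist of the particle at $\operatorname{supp}Z_0$ at the final time. A positive excess stays positive throughout an epoch. Therefore
$$S_h\cup S_{h-1}\subseteq U_h,\qquad|U_h|\le|Z_h|\le w_h.$$
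By (W2), each particle of $U_h$ is linked to $S_{h-1}$ by meetings in epoch $h$ among particles of $U_h$.

In epoch $h$ a particle has at most $4m_h\min\{d,n\}\le t_h:=4m_h\lceil\Lambda\rceil/\varepsilon$ distinct partners. Fix $S_{h-1}$ and $u:=|U_h|$, and put $j_h:=u-|S_{h-1}|$. A breadth-first search from $S_{h-1}$ describes $U_h$ by stating which $j_h$ of at most $ut_h$ inspected partners are added. So the number of choices for $U_h$ is at most
$$\binom{ut_h}{j_h}\le(1+1/t_h)^{ut_h}\,t_h^{\,j_h}\le(e\varepsilon t_h)^{w_h}\,\varepsilon^{-j_h}.$$
There are at most $2^{w_h}$ values of $u$, and at most $4^{w_h}$ choices of $Z_h$ supported in $U_h$. Furthermore,
$$\sum_{h=1}^gj_h=|S_g|-1+\sum_{h=1}^g(|U_h|-|S_h|),\qquad\varepsilon^{-(|U_h|-|S_h|)}\le2^{\omega(Z_h)}\le2^{w_h}.$$
Hence $\varepsilon^{|S_g|}\le\prod_h\varepsilon^{j_h}2^{w_h}$. Including the $n$ choices of $Z_0$, we obtain
$$\sum_{\text{sequences}}\varepsilon^{|S_g|}\le n\prod_{h=1}^g(16e\varepsilon t_h)^{w_h}\le n\cdot e^{O(\psi\log(\Lambda m_g))}.\tag{6.4}$$
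The last step uses $m_h\le2^{g-h}m_g$ and $w_h=2^{h+1-g}\psi$.

**Step 3: The probability of (W3).** At the start of epoch $g$, define the *phase* of a particle $i$ as
$$\varphi_i:=R_i^{\mu_g}+1-\theta_i-\mu_g\in(0,1].$$
The phases are independent and uniform. For $0\le r\le1$ we have $R_i^{\mu_g+r}-R_i^{\mu_g}=\mathbf 1[\varphi_i\le r]$.

Let $b_i$ be the number of indices $0\le j\le J$ with $\varphi_i>2^j\varepsilon$. Then (W3) implies
$$\sum_{i\in S_g}b_i\le2\psi.\tag{6.5}$$
Since $\Pr[b_i=j]\le2^j\varepsilon$, we have $\mathbf E\,4^{-b_i}\le2\varepsilon$. By Markov's inequality and $|S_g|\le2\psi$, the event (6.5) has probability at most $2^{6\psi}\varepsilon^{|S_g|}$. It depends only on the phases in $S_g$.

**Step 4: The probability of (W4).** Call a particle positive or negative according to the sign of $\lceil y_i-\lambda\rceil$. By our assignment rule, a particle stops being positive, or stops being negative, only by meeting a particle of the opposite sign. Each such meeting lowers $N_\lambda(Y)$.

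At the middle of epoch $g$ there are $N_\lambda(Y^{\rm mid})-N_{\lambda+1}(Y^{\rm mid})$ positive particles. At most $N_\lambda(Y^{\rm mid})-N_\lambda(Y^{\rm end})$ of them stop being positive. Under (W4), some set $A\subseteq U_g$ of $a$ particles therefore stays positive throughout the second half. There are at most $2^{2\psi}$ choices for $A$.

A particle that meets $A$ in the second half is non-negative immediately afterwards. A particle outside $S_g$ starts the epoch negative exactly when its phase is at most $2^k\varepsilon$. During the epoch, at most $N_\lambda(Y^{\rm start})\le2\psi$ particles stop being negative. We conclude:

> (∗) Among the particles outside $S_g$ that meet $A$ in the second half, at most $2\psi$ have phase at most $2^k\varepsilon$.

Let $\mathcal E$ be the event that every set of $a$ particles meets at least $c_1m_gaL$ others in the second half. On $\mathcal E$, and for fixed $A$, the count in (∗) is binomial with mean at least
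$$2^k\varepsilon\cdot c_1m_gaL-2\psi\ge(c_1\delta m_g/192-2)\,\psi.$$
For large $C$, a Chernoff bound shows that (∗) has probability $e^{-\Omega(m_g\psi)}$. This event is independent of (6.5).

We may assume $a\le s_*$, since otherwise (W4) is impossible. We have $a\ge\psi/(12(J+1))$ and $\log(n/a)\ge4\log L\ge J+1$. Lemma 5.3 then gives $\Pr[\overline{\mathcal E}]\le e^{-\Omega(m_g\psi)}$.

**Step 5: Summation.** The bound (6.4) holds for every outcome of the interchange process. On $\mathcal E$ we use (6.5) and (∗), and on $\overline{\mathcal E}$ we use only (6.5). The expected number of witnesses is thus at most
$$n\cdot\exp\big(O(\psi\log(\Lambda m_g))-\Omega(m_g\psi)\big),$$
where the implied constants do not depend on $C$. We have $m_g\ge C\log\Lambda$ and $m_g\psi\ge mL/2$. For large $C$, the bound is at most $n^{-8}$. ∎

## 7 From Arbitrary Loads to a Sparse Set of Tokens

### 7.1 Reducing the Discrepancy to $n$

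**Lemma 7.1.** *Suppose the first $t$ rounds contain $\lceil\log K/L\rceil$ disjoint mixing blocks. Then, for any orientations, every input of discrepancy at most $K$ has discrepancy at most $n$ at time $t$.*

*Proof.* A mixing block divides the discrepancy of the continuous process by at least $n$. So $x\mathbf M^{[1,t]}$ has discrepancy at most $1$.

Fix a node $w$, and let $f^{(s)}$ be column $w$ of $\mathbf M^{[s+1,t]}$. As in [11], the accumulated rounding error at $w$ is at most
$$\frac12\sum_{s=1}^t\ \sum_{\{u,v\}\in\mathbf M^{(s)}}|f^{(s)}_u-f^{(s)}_v|.$$
The vector $f^{(s-1)}$ arises from $f^{(s)}$ by averaging the matched pairs. Averaging $u$ and $v$ lowers $\sum_{i<j}|f_i-f_j|$ by at least $|f_u-f_v|$. This potential equals $n-1$ for the unit vector $f^{(t)}$. Hence the error is at most $(n-1)/2$. ∎

### 7.2 Reducing the Number of High Tokens

**Lemma 7.2.** *For an interval of $O(L)$ blocks, the following holds with probability at least $1-n^{-5}$. For every run $X$ with average $\bar x$ and starting discrepancy at most $n$, there is a $\mu\in\varepsilon\mathbb Z$ with $\mu\le\bar x+\delta/2$ such that $N_\mu(X)\le s_*$ at the end.*

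*Proof.* By Chernoff bounds, we may assume that each interval $[i\varepsilon,(i+1)\varepsilon)\subseteq[0,1)$ contains $(1\pm1/L)\varepsilon n$ priorities.

Let $\lambda$ be the least point of $\varepsilon\mathbb Z$ with $\sum_vR_v^\lambda\ge\sum_vX_v$. Then $\lambda\le\bar x+o(1)$, and the two sums differ by at most $2\varepsilon n$. Initially $N_\lambda(X)<2n^2$.

Let $s$ run downwards through the powers of two, from about $2n^2$ to the largest one that is at most $s_*$. Stage $s$ uses $2\lceil C'\log(2+n/s)\rceil$ blocks, for a large constant $C'$. It turns $N_\lambda(X)<2s$ into $N_\lambda(X)<s$, possibly after raising $\lambda$.

*Case $s\ge\varepsilon n$.* The vector $X-R^\lambda$ has fewer than $2s$ positive tokens and at most $4s$ negative tokens. It has at least as many negative tokens as positive ones. If the stage fails, then $s$ tokens of each sign survive. There are $e^{O(s\log(2+n/s))}$ choices of the vector and of these tokens. Also $F(s,s)\ge\delta s/16$.

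*Case $s<\varepsilon n$.* Condition on the past. At the start of the stage, put
$$Z:=(X-R^\lambda)^+,\qquad B:=R^{\lambda+8\varepsilon}-R^\lambda.$$
Then $4\varepsilon n\le|B|\le n$, and $X-R^{\lambda+8\varepsilon}$ is dominated by the run from $Z-B$ under the modified orientations. At least $b:=|B|-2s\ge2\varepsilon n$ negative tokens of that run survive. If $N_{\lambda+8\varepsilon}(X)\ge s$ at the end, then $s$ positive tokens survive as well.

There are at most $\binom{n+2s}{2s}2^{2s}\binom n{2s}=e^{O(s\log(2+n/s))}$ choices of $Z$ and of these tokens. Also $F(s,b)\ge\delta s/8$. After this stage we replace $\lambda$ by $\lambda+8\varepsilon$.

In both cases, Lemma 5.2 bounds the failure probability by $e^{-s}$ for each level $\lambda$, provided $C'$ is large. Since $s>s_*/2$, we can sum over all stages and levels. The second case occurs $O(\log L)$ times, so $\lambda$ rises by $o(1)$ in total. The number of blocks is $O(L+\log^2L)=O(L)$. ∎

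## 8 Proofs of our Main Results

*Proof of Theorem 2.4.* Start with $2\lceil\log K/L\rceil$ blocks. By Markov's inequality, at least half of them are mixing with probability at least $1-4n^{-3}$. Lemma 7.1 then brings all inputs to discrepancy at most $n$.

The next $O(L\log\Lambda)=O(L^2)$ blocks are all mixing and of depth at most $d$ with probability $1-O(L^2n^{-3})$. Condition on such matchings, and apply Lemma 7.2 followed by Proposition 6.1. Afterwards every run satisfies $N_{\bar x+\delta}(X)=0$. This means that
$$X_v\le\lfloor\bar x+\delta+\theta_v\rfloor\le\lceil\bar x+\delta\rceil\qquad\text{for all }v.$$
The lower bound on $X_v$ follows by applying the same argument to $-X$ under the reversed orientations. The total failure probability is at most $n^{-2}$. Finally, $\lceil\bar x+1/2\rceil-\lfloor\bar x-1/2\rfloor\le2$. ∎

*Proof of Theorem 2.5.* Regard the priorities as particles, as in Observation 2.2, and assign to each particle the load of its node. When two particles meet, the one with the higher priority receives the ceiling. Let $o$ be the particle at a fixed node at time $T$.

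A *backward path* starts from $o$ at time $T$. In each round, going backwards, it either stays with its particle or hops to that particle's partner. A hop to a lower priority is a *descent*. Let $\kappa_t(i)$ be the least number of descents on a backward path that reaches particle $i$ at time $t$, with $\kappa_t(i)=\infty$ if there is no such path. Define
$$U:=\{i:\kappa_0(i)<k\},\qquad x:=k\cdot\mathbf 1_U.$$

We claim that particle $i$ has load at least $k-\kappa_t(i)$ at time $t$. This holds for $t=0$, and it is preserved for unmatched particles. Suppose that $i$ and $j$ meet in round $t$, with $\theta_i<\theta_j$.

- Both $\kappa_{t-1}(i)$ and $\kappa_{t-1}(j)$ are at most $\kappa_t(i)$. So the sum of the two loads is at least $2(k-\kappa_t(i))$. This suffices for $i$, which receives the floor.
- We have $\kappa_{t-1}(j)\le\kappa_t(j)$ and $\kappa_{t-1}(i)\le\kappa_t(j)+1$. So the sum is at least $2(k-\kappa_t(j))-1$. This suffices for $j$, which receives the ceiling.

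Hence $o$ has load $k$ at time $T$. If $k|U|<n$, then some node is empty, and the discrepancy is $k$.

It remains to bound $|U|$. Erasing loops does not add descents, so we may restrict to paths that never return to a particle they have left. A path is determined by its set of hop rounds. Its location at time $t$ depends only on the matchings and swaps after round $t$. Therefore a given set of $h$ hop rounds defines a path with probability at most $q^h$.

The priorities of its $h+1$ distinct particles are in uniformly random order, independently of the path. At most $k^{h+1}$ orders have fewer than $k$ descents, since such an order is determined by assigning each value to one of $k$ increasing segments. Thus
$$\mathbf E|U|\le\sum_{h\ge0}\binom Thq^h\frac{k^{h+1}}{(h+1)!}\le k\sum_{h\ge0}\frac{(kqT)^h}{(h!)^2}\le ke^{2\sqrt{kqT}}.$$
Markov's inequality completes the proof. ∎

*Proof of Corollary 2.6.* For the lower bounds, apply Theorem 2.5 with $k=3$ and $T=\lfloor L^2/(48q)\rfloor$. Take $q=1$ in the first part and $q=2/n$ in the second. The failure probability is at most $9/\sqrt n$.

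For the upper bounds, the spectral estimates in [1, Section 8] give $\tau_{\rm global}=O(L)$ for the stated circuits and random matchings. Dimension exchange averages exactly in any $\log_2n$ consecutive rounds. These sequences are therefore $(O(L),O(L))$-good.

In the asynchronous model on a regular expander, the same estimates give $\tau=O(nL)$. The probability that some walker can visit $h$ matched edges in a block is at most
$$n\binom\tau h(2q)^h\le n\Big(\frac{4e\tau}{nh}\Big)^h.$$
This is at most $n^{-3}$ for a suitable $h=O(L)$, so the sequence is $(O(nL),O(L))$-good.

In all cases $\Lambda=O(1)$, and Theorem 2.4 gives the claim. ∎
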